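# How missing-immune can projection-based testing be? A Spearman–Brown inequality for the shrinkage scores of sparse functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection-based two-sample test for sparse functional data compares the first $K$ shrinkage scores of two groups. Koner and Luo (2023) reported from simulations that its power barely changes when visits are missed. This article determines how far such immunity can go. Suppose that visit times are i.i.d. and that the number of visits per subject is cut from $M$ to $m$. With known eigencomponents, and for local alternatives in the span of the $K$ eigenfunctions, the surviving fraction of efficiency is described by $K$ generalized eigenvalues. We prove that, for every covariance function, they are weakly majorized by $(1,\dots,1,m/M,\dots,m/M)$, with $\min(m,K)$ ones, and that this vector can be approached.

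The proof combines two results, each of which has a converse. First, under mild conditions on the eigenfunctions, the attainable reliabilities of the scores form an explicit convex set that depends only on the law of the number of visits. Second, the Spearman–Brown formula holds as an operator inequality for every covariance function. For the excess variance of a contrast in finite-rank models, it is the only restriction up to closure.

## 1 Introduction

The design of a longitudinal trial involves a trade between subjects and visits. Under compound symmetry this trade is settled by the formula of Spearman (1910) and Brown (1910). Multiplying the number of measurements by $c$ turns a reliability $r$ into

$$\beta_c(r)=\frac{cr}{1+(c-1)r}.\tag{1}$$

Functional data methods allow a general covariance, and no such formula has been available for them. The test of Wang (2021) applies Hotelling's statistic to the best linear predictors of the leading principal component scores (Yao et al., 2005), called shrinkage scores. Koner and Luo (2023) developed a power and sample size (PASS) procedure for this test. They obtain the covariance of the scores from a large synthetic sample, and on numerical evidence they call the test "missing-immune". Simulation cannot show whether this property belongs to the test or to the covariances that were tried. We therefore ask which values the covariance of the scores can take, and how much of it can survive the loss of visits.

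Earlier work falls into two groups. The first studies prediction error as the number of visits grows. Gajardo et al. (2021) give convergence rates for the scores. The learning-curve bounds of Opper and Vivarelli (1999) and Ferrari-Trecate et al. (1999), reviewed by Sollich and Halees (2002), control a weighted trace of their covariance. These bounds relate a design to the dense limit or to single-visit moments, and they do not compare two general finite designs.

The second group treats one fixed finite design matrix. The leverages attainable by rescaling are known from Barthe (1998) and Forster (2002). The version with noise is known in multiuser communication (Viswanath et al., 1999; Hunger and Joham, 2010).

In this article, we extend the latter description to random designs and infinitely many components (Theorem 1). We then compare two finite designs by showing that (1) is an operator inequality whenever the visit times are independent (Theorem 2), and we prove a converse (Theorem 3). The two inequalities together give the sharp limit of missing-immunity for i.i.d. visit times and fixed visit counts (Theorem 5).

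Two tools are borrowed. One is the monotone iteration of Yates (1995). The other is the variance-drop argument of Hoeffding (1948), in the form used for entropy inequalities by Artstein et al. (2004) and Madiman and Barron (2007).

Section 2 describes the framework and states the structural results. Section 3 gives their consequences for power and sample size, and Section 4 illustrates them. All proofs are in Section S1 of the Supplementary material.

## 2 Projection-based testing framework

A subject in group $g\in\{1,2\}$ is observed at times $T_1,\dots,T_N\in[0,1]$, with responses

$$Y_j=\mu_g(T_j)+\sum_{k\in\mathcal I}\sqrt{\lambda_k}\,\xi_k\psi_k(T_j)+\epsilon_j .$$

The index set $\mathcal I$ is $\{1,\dots,d\}$ or $\mathbb N$. The $\psi_k$ are orthonormal in $L^2[0,1]$, and the $\lambda_k$ are positive and summable. The $\xi_k$ are uncorrelated, with mean zero and variance one. The errors are i.i.d. with mean zero and variance $\tau^2>0$.

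The design $(N,T_1,\dots,T_N)$, the scores $\xi$ and the errors are mutually independent, and they have the same laws in both groups. We assume that $0<\mathbb EN<\infty$ and that $\sum_k\lambda_k\psi_k(T_j)^2<\infty$ almost surely.

Write $\boldsymbol\psi_k=(\psi_k(T_j))_{j\le N}$, let $\Phi$ be the matrix with columns $\sqrt{\lambda_k}\boldsymbol\psi_k$, and put $G=\Phi\Phi^\top+\tau^2I$. We treat the eigencomponents, $\tau^2$ and the reference mean $\mu_2$ as known. The shrinkage scores are $\sqrt{\lambda_k}\,\hat\xi_k$, where

$$\hat\xi=\Phi^\top G^{-1}(\mathbf Y-\boldsymbol\mu_2).$$

They are zero if $N=0$. The test uses the two-sample Hotelling statistic $T_n^2$ of the first $K$ scores.

Under $H_0:\mu_1=\mu_2$, the covariance of $\hat\xi$ is the *reliability operator*

$$R=\mathbb E\,Q,\qquad Q=\Phi^\top G^{-1}\Phi ,$$

acting on $\ell^2(\mathcal I)$. The operator $Q$ is positive semidefinite, has rank at most $N$, and has norm less than one. Hence $R$ is trace class and $\|R\|<1$.

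The diagonal entry $\rho_k=R_{kk}$ is the reliability of the $k$th score, that is, the squared correlation between $\hat\xi_k$ and $\xi_k$. The score covariance of Koner and Luo (2023) equals, under $H_0$,

$$\Lambda=D^{1/2}R_{[K]}D^{1/2},\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_K),$$

where $R_{[K]}$ is the leading $K\times K$ block of $R$. When every subject has exactly $m$ i.i.d. visit times, we write $R_m$ and $\Lambda^{(m)}$.

### 2.1 Attainable reliabilities

We use two conditions on the eigenfunctions, where $T$ denotes a visit time.

**(A1)** No nontrivial finite linear combination of the $\psi_k$ vanishes on a set of positive Lebesgue measure.

**(A2)** $\sup_k\mathbb P(|\psi_k(T)|\le\varepsilon)\to0$ as $\varepsilon\to0$.

Suppose that $T$ has a bounded density. Then both conditions hold for finite analytic systems, for the trigonometric system, and for the eigenfunctions of the continuous-time AR(1) covariance.

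**Theorem 1.** *Let $r_1\ge r_2\ge\cdots$ be the eigenvalues of $R$.*

*(a) For every design, $\sum_{k\le j}r_k<\mathbb E\min(N,j)$ for $1\le j\le\infty$. Moreover,*

$$\sum_{k\in J}\rho_k<\mathbb E\min(N,|J|)\quad\text{for every nonempty }J\subseteq\mathcal I,\text{ finite or infinite}.\tag{2}$$

*(b) Let the visit times be i.i.d. with a bounded density and independent of $N$. Fix $\tau^2$ and eigenfunctions satisfying (A1) and (A2). Then $(\lambda_k)\mapsto(\rho_k)$ is a bijection from the positive summable sequences, not required to be ordered, onto the positive sequences satisfying (2).*

*(c) Let the visit times in (b) be uniform. If $r_1\ge\dots\ge r_d>0$ satisfy the inequalities in (a), they are the eigenvalues of $R$ in some model of rank $d$.*

In the setting of part (b), the attainable set does not depend on the eigenfunctions, the visit density or the error variance. For example, $K$ scores can all have reliability at least $r$, for some choice of eigenvalues, exactly when $\mathbb E\min(N,K)>rK$. The proof gives a convergent algorithm for finding the eigenvalues that produce prescribed reliabilities.

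### 2.2 A Spearman–Brown inequality

Consider $M$ planned visits whose times are independent elements of $[0,1]\cup\{\varnothing\}$, where $\varnothing$ means that no visit takes place. The times need not have the same law, so fixed schedules and visit windows are included.

Let $S\subseteq\{1,\dots,M\}$ be the set of visits that are kept. We assume that $S$ is independent of all other variables, but the events $\{j\in S\}$ may depend on each other in any way. Write $R$ and $R^S$ for the reliability operators before and after deletion, and $\preceq$ for the semidefinite order.

**Theorem 2.** *If $0<p\le1$ and $\mathbb P(j\in S)\le p$ for every $j$, then*

$$R\succeq\beta_{1/p}(R^S)\qquad\text{and}\qquad R^S\preceq\beta_p(R).\tag{3}$$

*In particular, for i.i.d. visit times and $1\le m<M$,*

$$\tfrac1m R_m(I-R_m)^{-1}\preceq\tfrac1M R_M(I-R_M)^{-1}.\tag{4}$$

*Equality holds in (4) if and only if the vector $(\sqrt{\lambda_k}\psi_k(T))_k$ is almost surely constant up to sign.*

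The classical formula is therefore exact only under compound symmetry, up to a sign that may vary with time. Otherwise it understates both the gain from added visits and the loss from missed ones.

Independence of the planned visits is needed. Suppose that half of the subjects have no visit and the others have $M$ nearly exact measurements of a random intercept. The reliability is then close to $1/2$ whether one visit is kept or all of them.

We next ask whether (4) can be strengthened. Consider a model of finite rank $d$ with i.i.d. visit times and $R_1$ invertible. Suppose that the effect lies in the span of the eigenfunctions. Then $R_m^{-1}\hat\xi$ is unbiased for its standardized coefficients and has null covariance $R_m^{-1}$. Complete curves would give covariance $I$. For a $d\times q$ matrix $C$ of contrasts, the excess covariance due to sparse sampling is thus

$$W_m=C^\top(R_m^{-1}-I)C .$$

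**Theorem 3.** *Fix $M$ and $q$, and let the finite-rank model and the contrasts vary.*

*(a) The closure of the set of sequences $(mW_m)_{m\le M}$ consists of all $q\times q$ sequences $B_1\succeq\dots\succeq B_M\succeq0$. For $q=1$, this remains true if $C$ must select the leading component.*

*(b) The closure of the set of sequences $((R_m)_{11})_{m\le M}$ consists of all nondecreasing sequences in $[0,1]$.*

*The approximating models can have uniform visit times and polynomial eigenfunctions, with the leading component explaining a share of the variance as close to one as desired.*

By part (a), the variance inflation for the leading coefficient is $1+s_m/m$ with $s_m$ nonnegative and nonincreasing, and every such curve can be approached. By part (b), formula (1) cannot safely be applied to one reliability at a time, even when that component explains $99\%$ of the variance. Part (b) is a random-design counterpart of a result of Cover and Van Campenhout (1977) on measurement selection.

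## 3 Power and sample size (PASS) consequences

### 3.1 Power function and sample size

For an effect $\eta=\sum_{k\le K}\delta_k\psi_k$, put $u_k=\delta_k/\sqrt{\lambda_k}$ for $k\le K$, and $u_k=0$ otherwise. Throughout this section, we assume that no nontrivial combination of $\psi_1,\dots,\psi_K$ vanishes almost surely at all visit times. This makes $R_{[K]}$ invertible.

The following calculation is standard, and we record it to fix the meaning of efficiency.

**Proposition 4.** *Let $n=n_1+n_2$ and $\mu_1-\mu_2=n^{-1/2}\eta$, and suppose that $n_1/n_2\to\kappa\in(0,\infty)$. Then $T_n^2$ converges in law to a noncentral $\chi^2_K$ variable with noncentrality $\kappa(1+\kappa)^{-2}u^\top Ru$.*

Let $\nu$ be the noncentrality that gives the target power at the chosen level. For a small effect $\eta\ne0$, the resulting asymptotic sample size is

$$n(\eta)=\frac{(1+\kappa)^2}{\kappa}\,\frac{\nu}{u^\top Ru}.\tag{5}$$

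Complete curves correspond to $R=I$. Hence $1/\rho_k$ is the sample size inflation for an effect along $\psi_k$, and Theorem 1(b) describes the possible values of these factors.

Formula (5) differs from that of Koner and Luo (2023). They take the mean difference of the scores to be $\Delta=(\delta_1,\dots,\delta_K)^\top$, whereas shrinkage changes it to $\Lambda D^{-1}\Delta$. Their noncentrality therefore has $R_{[K]}^{-1}$ in place of $R_{[K]}$, and it increases when visits are removed.

Write $n_m(\eta)$ for (5) with $m$ i.i.d. visits, and let $p=m/M<1$. Theorem 2 gives a rule for planning a trial with $M$ visits from a pilot design with $m$:

$$n_M(\eta)\le\{p+(1-p)\varrho\}\,n_m(\eta),\qquad \varrho=\frac{\|R_mu\|^2}{u^\top R_mu}<1.\tag{6}$$

Here $\varrho$ is a test–retest correlation. It is the null correlation between two values of $u^\top\hat\xi$ computed from independent sets of $m$ visits on one subject. The rule holds whatever the rank of the covariance.

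### 3.2 The sharp limit of missing-immunity

The fraction of efficiency that survives a cut from $M$ visits to $m$ is $n_M(\eta)/n_m(\eta)$. Its stationary values over $\eta$ are the eigenvalues $\theta_1\ge\dots\ge\theta_K$ of $(\Lambda^{(M)})^{-1}\Lambda^{(m)}$.

A value of $1$ means perfect immunity. A value of $p=m/M$ means that losing visits costs as much as losing the same share of subjects.

**Theorem 5.** *Let the visit times be i.i.d., let $1\le m<M$, and put $p=m/M$.*

*(a) For every covariance function, error variance and visit-time law,*

$$\theta_1+\dots+\theta_j<\min(j,m)+p\,(j-m)_+,\qquad j=1,\dots,K.\tag{7}$$

*(b) These bounds are sharp simultaneously. There are rank-$K$ models, with uniform visit times and polynomial eigenfunctions, along which $\theta_k\to1$ for $k\le m$ and $\theta_k\to p$ for $k>m$.*

*(c) If $m<K$, the supremum of $\theta_K$ over all models lies between $p+0.4(1-p)m/K$ and $p+(1-p)m/K$.*

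Thus immunity against all effects in the span can be approached if and only if $K\le m$. Each component beyond the $m$th raises the bound on the total by only $p$.

A count of dimensions does not prove this. Theorem 1 bounds the reliabilities, but it says nothing about their ratios when both are small. Theorem 2 shows that the reliability operator must grow almost proportionally, or faster, in directions where it is small.

If each subject keeps a random number $N\le M$ of visits, independently of their times, then (7) holds with $\le$ and with right side

$$\mathbb E\{\min(j,N)+(N/M)(j-N)_+\}.$$

We do not claim that this averaged bound is sharp.

## 4 Numerical illustrations

All values in this section come from closed formulas. Table 1 gives the supremum of the average retained efficiency $K^{-1}\sum_k\theta_k$ with five planned visits, a design size used by Koner and Luo (2023).

**Table 1.** Best possible average retained efficiency when $M=5$.

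| Visits kept | $K=2$ | $K=3$ | $K=4$ | $K=6$ | $K=10$ |
|---|---|---|---|---|---|
| $m=3$ | 1.00 | 1.00 | 0.90 | 0.80 | 0.72 |
| $m=2$ | 1.00 | 0.80 | 0.70 | 0.60 | 0.52 |
| $m=1$ | 0.60 | 0.47 | 0.40 | 0.33 | 0.28 |

Both of their applications use $K=2$, for which near-immunity is possible when at least two visits remain.

Their compound symmetric Case 1 attains equality in (4), once its diagonal term is counted as measurement error. Their Case 3 has $\psi_1=\sqrt2\sin2\pi t$, $\psi_2=\sqrt2\cos2\pi t$, $(\lambda_1,\lambda_2)=(1,0.5)$ and $\tau^2=0.001$. With one uniform visit, integration gives

$$R_1=\operatorname{diag}\left\{\frac{2\lambda_1}{b_1(b_1+b_2)},\frac{2\lambda_2}{b_2(b_1+b_2)}\right\}\approx\operatorname{diag}(0.585,\,0.414),$$

where $b_k=(\tau^2+2\lambda_k)^{1/2}$. The trace is just below the limit $1$ imposed by (2). Theorem 2 then guarantees reliabilities above $0.87$ and $0.77$ with five visits.

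## 5 Conclusion and discussion

The covariance of the shrinkage scores has no simple general formula, but it obeys two constraints. The number of visits limits the total reliability. With independent visit times, the reliability operator grows at least as fast as the Spearman–Brown formula predicts. For i.i.d. visit times, these constraints give the exact bound (7) on missing-immunity.

The sample size statements assume known eigencomponents, local effects in the span of the retained eigenfunctions, and missingness that is independent of the outcomes. Our extremal models use small measurement error and short time windows, so better bounds may hold for restricted classes such as stationary processes. We have not determined the exact supremum in Theorem 5(c), or the sharp form of (7) for a random number of visits.

# Supplementary material

## S1 Proof of theorems

### S1.1 Proof of Theorem 1

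**Part (a).** Let $P$ be an orthogonal projection of rank $j\le\infty$. The operator $PQP$ has rank at most $\min(N,j)$ and norm less than one. On $\{N\ge1\}$, its trace is therefore less than $\min(N,j)$. Taking expectations gives $\operatorname{tr}(PR)<\mathbb E\min(N,j)$. Apply this to spectral projections of $R$ and to coordinate projections.

**Part (b), preliminary bounds.** Let $f$ be the visit density. For nonnegative summable $\lambda$, put

$$G_\lambda=\tau^2I+\sum_k\lambda_k\boldsymbol\psi_k\boldsymbol\psi_k^\top,\qquad a_k(\lambda)=\mathbb E\,\boldsymbol\psi_k^\top G_\lambda^{-1}\boldsymbol\psi_k .$$

The matrix $G_\lambda$ is finite almost surely, because $\mathbb E\psi_k(T)^2\le\|f\|_\infty$. We have $\rho_k(\lambda)=\lambda_ka_k(\lambda)$, and $a_k$ is nonincreasing in each coordinate of $\lambda$. Moreover,

$$\sup_ka_k(\lambda)\le\tau^{-2}\|f\|_\infty\mathbb EN,\qquad \inf_k\mathbb E\,\boldsymbol\psi_k^\top G_\lambda^{-i}\boldsymbol\psi_k>0\quad(i=1,2).\tag{S1}$$

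To see the second bound, choose $L$ with $\mathbb P(N\ge1,\|G_\lambda\|\le L)=2\pi_0>0$. By (A2), choose $\varepsilon$ such that $\mathbb P(|\psi_k(T)|\le\varepsilon)\le\pi_0$ for all $k$. Each expectation is then at least $\pi_0\varepsilon^2L^{-i}$.

Together with part (a), this shows that the map takes values in the stated set.

**Injectivity.** Suppose that $\rho(\lambda)=\rho(\lambda')$ for positive summable $\lambda$ and $\lambda'$. By (S1),

$$c:=\sup_k\frac{\lambda'_k}{\lambda_k}=\sup_k\frac{a_k(\lambda)}{a_k(\lambda')}<\infty .$$

If $c>1$, then $G_{\lambda'}\preceq cG_\lambda-(c-1)\tau^2I$, and hence

$$G_{\lambda'}^{-1}\succeq c^{-1}G_\lambda^{-1}+(c-1)\tau^2c^{-2}G_\lambda^{-2}.$$

By (S1), there is $\varepsilon'>0$ such that $a_k(\lambda')\ge(c^{-1}+\varepsilon')a_k(\lambda)$ for all $k$. This contradicts the definition of $c$. Thus $\lambda'\le\lambda$, and symmetry gives $\lambda'=\lambda$.

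**Surjectivity.** Let $(\rho_k^*)$ be positive and satisfy (2). Starting from $\lambda^{(0)}=0$, define

$$\lambda_k^{(\ell+1)}=\frac{\rho_k^*}{a_k(\lambda^{(\ell)})}\,\mathbf 1\{k\le\ell+1\}.$$

By induction, $\lambda^{(\ell)}$ increases coordinatewise, to a limit $\lambda^*\in(0,\infty]^{\mathcal I}$. Monotonicity also gives

$$\rho_k(\lambda^{(\ell)})\le\lambda_k^{(\ell+1)}a_k(\lambda^{(\ell)})\le\rho_k^*.\tag{S2}$$

We prove in two steps that $\lambda^*$ is summable.

*Step 1: $\sum_k\min(\lambda_k^*,1)<\infty$.* Suppose otherwise, so that $\mathcal I=\mathbb N$. Put $w_k=\min(\lambda_k^{(\ell)},1)$. The sums $w_+=\sum_kw_k$ are finite and tend to infinity with $\ell$. Define

$$\Gamma_\ell(s,t)=w_+^{-1}\sum_kw_k\psi_k(s)\psi_k(t).$$

For independent visit times $T$ and $T'$, orthonormality gives

$$\mathbb E\,\Gamma_\ell(T,T')^2\le\|f\|_\infty^2\,w_+^{-2}\sum_kw_k^2\le\|f\|_\infty^2/w_+\longrightarrow0.$$

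If $\Gamma_\ell(T,T)\le\varepsilon^2/2$, the indices with $|\psi_k(T)|\le\varepsilon$ carry at least half of the total weight. By Markov's inequality,

$$\mathbb P\{\Gamma_\ell(T,T)\le\varepsilon^2/2\}\le2\sup_k\mathbb P(|\psi_k(T)|\le\varepsilon).$$

Given $N\ge1$, the off-diagonal entries of $(\Gamma_\ell(T_i,T_j))_{i,j\le N}$ therefore tend to zero in probability. By (A2), its diagonal entries stay bounded away from zero in probability. The matrix $G_{\lambda^{(\ell)}}$ dominates $w_+$ times this matrix, so its smallest eigenvalue tends to infinity in probability. Dominated convergence gives

$$\sum_k\rho_k(\lambda^{(\ell)})=\mathbb E\operatorname{tr}\bigl(I-\tau^2G_{\lambda^{(\ell)}}^{-1}\bigr)\longrightarrow\mathbb EN .$$

This contradicts (S2), because $\sum_k\rho_k^*<\mathbb EN$.

*Step 2: no coordinate of $\lambda^*$ is infinite.* By Step 1, the set $J=\{k:\lambda_k^*=\infty\}$ is finite and $\sum_{k\notin J}\lambda_k^*<\infty$. Suppose that $J$ is nonempty, and put

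$$A_\ell=\sum_{k\in J}\lambda_k^{(\ell)}\boldsymbol\psi_k\boldsymbol\psi_k^\top,\qquad B=\tau^2I+\sum_{k\notin J}\lambda_k^*\boldsymbol\psi_k\boldsymbol\psi_k^\top .$$

By (A1), the vector $(\psi_k(T))_{k\in J}$ almost surely avoids any fixed proper subspace. Adding visits one at a time shows that the vectors $\boldsymbol\psi_k$, $k\in J$, have rank $\min(N,|J|)$ almost surely. That many eigenvalues of $B^{-1/2}A_\ell B^{-1/2}$ tend to infinity, and the others are zero. Since $G_{\lambda^{(\ell)}}\preceq A_\ell+B$,

$$\sum_{k\in J}\rho_k(\lambda^{(\ell)})\ge\mathbb E\operatorname{tr}\{A_\ell(A_\ell+B)^{-1}\}\longrightarrow\mathbb E\min(N,|J|).$$

This contradicts (S2) and (2).

Thus $\lambda^*$ is summable. Dominated convergence gives $a_k(\lambda^{(\ell)})\to a_k(\lambda^*)$, and the recursion yields $\rho_k(\lambda^*)=\rho_k^*$.

**Part (c).** Divide $[0,1]$ into $2^d$ equal intervals, indexed by $\sigma\in\{-1,1\}^d$. On the interval $\sigma$, put $\psi_k=\sigma_k\sqrt2\sin(k\pi s)$, where $s\in[0,1]$ is the relative position in that interval. These functions are orthonormal and satisfy (A1) and (A2).

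The law of $(\psi_k(T))_k$ is invariant under sign changes of the coordinates. Hence $R$ is diagonal for every $\lambda$, and part (b) gives the claim. ∎

### S1.2 Proof of Theorem 2

The operators depend only on second moments. We may therefore take $\xi$ and the errors to be Gaussian and work under $H_0$. Then $u^\top\hat\xi$ is the conditional expectation of $u^\top\xi$ given the complete data. For every square-integrable function $Z$ of those data,

$$u^\top Ru\ge2\,\mathbb E(Z\,u^\top\xi)-\mathbb EZ^2,\tag{S3}$$

with equality only if $Z=u^\top\hat\xi$ almost surely.

For a fixed subset $s$, let $\hat\xi^s$ and $R^s$ be computed from the visits in $s$, and let $\pi_s=\mathbb P(S=s)$. Thus $R^S=\sum_s\pi_sR^s$. Fix $u\in\ell^2(\mathcal I)$ and define

$$v=\{pI+(1-p)R^S\}^{-1}u,\qquad Z_s=v^\top\hat\xi^s,\qquad Z=\sum_s\pi_sZ_s .$$

We have $\mathbb E(Z_s\mid\xi)=(R^sv)^\top\xi$ and $\mathbb EZ_s^2=v^\top R^sv$. It follows that

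$$\mathbb E(Z\mid\xi)=(R^Sv)^\top\xi,\qquad \mathbb E(Z\,u^\top\xi)=v^\top R^Su.$$

Given $\xi$, the pairs $(T_j,\epsilon_j)$ are independent, and $Z_s$ depends only on the pairs with $j\in s$. Let $Z_s=\sum_{a\subseteq s}Z_{s,a}$ be its conditional Hoeffding decomposition. Terms with different index sets $a$ are conditionally orthogonal. For $a\ne\emptyset$, the Cauchy–Schwarz inequality gives

$$\Bigl(\sum_{s\supseteq a}\pi_sZ_{s,a}\Bigr)^2\le\mathbb P(a\subseteq S)\sum_{s\supseteq a}\pi_sZ_{s,a}^2\le p\sum_{s\supseteq a}\pi_sZ_{s,a}^2 .\tag{S4}$$

Sum over $a$, take expectations, and use the convexity of the squared norm:

$$\mathbb E\operatorname{Var}(Z\mid\xi)\le p\sum_s\pi_s\bigl(v^\top R^sv-\|R^sv\|^2\bigr)\le p\bigl(v^\top R^Sv-\|R^Sv\|^2\bigr).$$

Adding $\mathbb E\{\mathbb E(Z\mid\xi)^2\}=\|R^Sv\|^2$ gives

$$\mathbb EZ^2\le v^\top R^S\{pI+(1-p)R^S\}v=v^\top R^Su .$$

By (S3), $u^\top Ru\ge v^\top R^Su=u^\top\beta_{1/p}(R^S)u$. This is the first inequality in (3).

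On positive semidefinite operators of norm less than one, the map $H(A)=(I-A)^{-1}-I$ and its inverse both preserve order. Also, $H(\beta_c(A))=cH(A)$. Both inequalities in (3) are therefore equivalent to $H(R^S)\preceq pH(R)$. Taking $S$ uniform among the subsets of size $m$ gives (4).

**The case of equality.** Put $x_j=\tau^{-1}(\sqrt{\lambda_k}\psi_k(T_j))_k$. If $x_j=\pm x$ almost surely, then $H(R_m)=m\,xx^\top$, and equality holds in (4).

Conversely, suppose that equality holds. Then (S3) is an equality for every $u$, and so is (S4) in expectation. For $|a|\ge2$ we have $\mathbb P(a\subseteq S)<p$, which forces $Z_{s,a}=0$. Hence $u^\top\hat\xi=Z$ is a sum of terms that each depend only on $\xi$ and one pair $(T_j,\epsilon_j)$.

It follows that

$$\mathbb E(\epsilon_1u^\top\hat\xi\mid T_1,\dots,T_M)=\tau\,u^\top\Bigl(I+\sum_{j\le M}x_jx_j^\top\Bigr)^{-1}x_1$$

is almost surely a function of $T_1$. Thus $(I+\sum_jx_jx_j^\top)^{-1}x_1$ is almost surely unchanged when $x_2,\dots,x_M$ are redrawn. By continuity, this holds for all values in the support of their law.

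Take $x$ and $y$ in that support, and put $b=M-1$. Then

$$x^\top(I+xx^\top+b\,yy^\top)^{-1}x=x^\top(I+xx^\top+b\,xx^\top)^{-1}x .$$

Two applications of the Sherman–Morrison formula reduce this identity to

$$\frac{(x^\top y)^2}{1+b\|y\|^2}=\frac{\|x\|^4}{1+b\|x\|^2}.$$

If $x\ne0$, the Cauchy–Schwarz inequality implies $\|y\|\ge\|x\|$. Exchanging $x$ and $y$ shows that the norms are equal. The identity then gives $y=\pm x$. ∎

### S1.3 Proof of Theorem 3

The following lemma turns an example about random subspaces into a functional model.

**Lemma S1.** *Let $x$ be a bounded random vector in $\mathbb R^d$ with $\mathbb E\,xx^\top$ invertible, and let $e$ be a unit vector. Let $\Pi_m$ be the orthogonal projection onto the span of $m$ independent copies of $x$. There is a sequence of rank-$d$ models with uniform visit times and polynomial eigenfunctions, together with orthogonal matrices $O$, along which*

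$$OR_mO^\top\to\mathbb E\Pi_m\quad(m\le M),\qquad Oe_1\to e,\qquad \lambda_1\Big/\sum_k\lambda_k\to1 .$$

*Here $e_1$ is the first coordinate vector.*

*Proof.* Write $x=F(T)$ in law, with $T$ uniform and $F$ bounded and measurable. Let $F_\varepsilon$ equal $e/\varepsilon$ on $[0,\varepsilon]$ and $F$ elsewhere. Take the latent process $F_\varepsilon(t)^\top z$, with $z$ standard normal, and let $\tau=\varepsilon$.

For small $\varepsilon$, the matrix $\int F_\varepsilon F_\varepsilon^\top=O\operatorname{diag}(\lambda_k)O^\top$ is invertible. The eigenfunctions of the process are $\lambda_k^{-1/2}(O^\top F_\varepsilon)_k$, and

$$OR_mO^\top=\mathbb E\{A(A+\tau^2I)^{-1}\},\qquad A=\sum_{j\le m}F_\varepsilon(T_j)F_\varepsilon(T_j)^\top .$$

As $\varepsilon\to0$, the integrand is bounded and tends almost surely to $\Pi_m$. Also, $\varepsilon\int F_\varepsilon F_\varepsilon^\top\to ee^\top$, which gives the other two limits after a choice of sign.

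For fixed small $\varepsilon$, the leading eigenvalue is simple, and all three quantities are continuous in $F_\varepsilon\in L^2$. We may therefore replace $F_\varepsilon$ by a polynomial map. ∎

**Necessity.** We have $mW_m=C^\top\{H(R_m)/m\}^{-1}C$, which is positive semidefinite and nonincreasing by (4). Inequality (4) also shows that $R_m$ is nondecreasing.

**Construction.** Let $f_{a,k}$, for $a\le q$ and $k\le M+1$, be an orthonormal basis of $\mathbb R^d$, where $d=q(M+1)$. Fix $0\le\delta<1/d$. Let $x$ equal each basis vector with probability $\delta$. With the remaining probability, let

$$x=\sum_{k=1}^{M+1}(\omega U)^{k-1}f_{a,k},$$

where the block $a$ and the number $U\in(0,1)$ are independent and uniform. Call this a polynomial draw. We let $\omega\to0$, as in the flat limit of kernel matrices (Barthelmé and Usevich, 2021).

Consider one block, and delete the coordinates whose basis vectors were drawn. Suppose that the block receives $c$ polynomial draws. If at most $c$ coordinates remain, these draws span them almost surely. This holds because a square matrix $(U_i^{k-1})$, with distinct positive nodes and distinct exponents, is invertible.

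If more than $c$ coordinates remain, apply the same fact to the first $c$ of them. Row reduction shows that the span has a basis of the form $f_{a,k}+O(\omega)$, where $k$ runs over those first $c$ coordinates.

Hence $\Pi_m$ converges almost surely to a coordinate projection. Its expectation tends to a diagonal matrix, whose entry $\pi_{m,k}$ at $f_{a,k}$ does not depend on $a$ and satisfies

$$\pi_{m,k}=1-(1-\delta)^m\quad(k>m),\qquad \pi_{m,k}\ge\Bigl(\frac{1-d\delta}{q}\Bigr)^m\quad(k\le m).\tag{S5}$$

For the first statement, note that at most $m-c$ coordinates are deleted from the block. An undrawn coordinate $k>m$ therefore has position greater than $c$ among those remaining. For the second statement, consider the event that all $m$ draws are polynomial draws in the given block.

**Part (a).** Take $\delta>0$ and put $B_{M+1}=0$. In the basis $(f_{a,k})$, let the $q\times q$ block of rows of $C$ at level $k$ be zero for $k=1$, and $\sqrt\delta\,(B_{k-1}-B_k)^{1/2}$ for $k\ge2$.

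Apply Lemma S1, with the contrasts $O^\top C$, and then let $\omega\to0$. The matrices $mW_m$ approach

$$\sum_{k=2}^{M+1}m\delta\,(\pi_{m,k}^{-1}-1)\,(B_{k-1}-B_k).$$

By (S5), as $\delta\to0$ the scalar coefficient tends to $1$ for $k>m$ and to $0$ for $k\le m$. The sum therefore tends to $B_m$.

When $q=1$, apply Lemma S1 with $e=(f_{1,1}+C)/\|f_{1,1}+C\|$, and use the contrast $e_1$. As $\delta\to0$, the normalizing constant tends to one, and the additional term $m(\pi_{m,1}^{-1}-1)$ tends to zero. The limit is again $B_m$.

**Part (b).** Take $q=1$ and $\delta=0$. Then $\pi_{m,k}=\mathbf 1\{k\le m\}$. Given $0=c_0\le c_1\le\dots\le c_M\le c_{M+1}=1$, choose

$$e=\sum_{k=1}^{M+1}(c_k-c_{k-1})^{1/2}f_{1,k}.$$

As $\omega\to0$, we have $e^\top(\mathbb E\Pi_m)e\to c_m$. Lemma S1 completes the proof. ∎

### S1.4 Proof of Proposition 4 and of (6)

In group 1, the vector of the first $K$ standardized scores equals its null version plus $n^{-1/2}(Qu)_{[K]}$, where $\|Q\|<1$. By the central limit theorem and the law of large numbers, $\sqrt{n_1n_2/n}$ times the difference of the group means converges in law to

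$$\mathcal N_K\Bigl(\frac{\sqrt\kappa}{1+\kappa}R_{[K]}u_{[K]},\;R_{[K]}\Bigr).$$

The pooled sample covariance converges in probability to $R_{[K]}$. Hotelling's statistic is unchanged by standardizing the scores, so the proposition follows.

For (6), put $w=R_m^{1/2}u$ and $A=pI+(1-p)R_m$. Theorem 2 and the Cauchy–Schwarz inequality give

$$u^\top R_Mu\ge w^\top A^{-1}w\ge\frac{\|w\|^4}{w^\top Aw}=\frac{u^\top R_mu}{p+(1-p)\varrho}.$$

Substitution in (5) proves (6). Two replicate scores are conditionally independent given $\xi$, each with conditional mean $(R_mu)^\top\xi$. Their correlation is therefore $\varrho$, and $\varrho\le\|R_m\|<1$. ∎

### S1.5 Proof of Theorem 5

**Part (a).** Let $r_1\ge r_2\ge\cdots$ be the eigenvalues of the full operator $R_m$, and fix $k\le K$. There is a $k$-dimensional space $\mathcal U$, supported on the first $K$ coordinates, on which $u^\top R_mu\ge\theta_k\,u^\top R_Mu$.

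The leading block of $R_m$ is invertible, so $R_m^{1/2}\mathcal U$ also has dimension $k$. It therefore contains a vector $w=R_m^{1/2}u\ne0$ that is orthogonal to the first $k-1$ eigenvectors of $R_m$. By Theorem 2,

$$\|w\|^2\ge\theta_k\,u^\top R_Mu\ge\theta_k\,w^\top\{pI+(1-p)R_m\}^{-1}w\ge\frac{\theta_k\|w\|^2}{p+(1-p)r_k}.$$

Hence $\theta_k\le p+(1-p)r_k$. Summing and applying Theorem 1(a) gives

$$\sum_{k\le j}\theta_k<pj+(1-p)\min(m,j),$$

which is (7).

For a random number of visits, the score covariance is $\sum_m\mathbb P(N=m)\Lambda^{(m)}$. The sum of its $j$ largest eigenvalues relative to $\Lambda^{(M)}$ is a convex function of this matrix. Averaging (7), together with the equalities at $m=0$ and $m=M$, gives the bound stated after the theorem.

**Part (b).** Let $f_1,\dots,f_K$ be an orthonormal basis of $\mathbb R^K$, and put $a=\min(m,K)$. Let $x$ equal each $f_k$ with $k>a$ with probability $\delta$. Otherwise, let $x$ be uniform on the unit sphere of $\operatorname{span}(f_1,\dots,f_a)$.

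For $l\in\{m,M\}$, the matrix $\mathbb E\Pi_l$ is diagonal. Its first $a$ entries tend to one as $\delta\to0$, and its other entries equal $1-(1-\delta)^l$. The ratios of the entries for $l=m$ to those for $l=M$ therefore tend to $1$ and to $p$, respectively.

In a model of rank $K$, the $\theta_k$ are the eigenvalues of $R_M^{-1}R_m$, and a common rotation leaves them unchanged. Lemma S1 gives the required models.

**Part (c).** The upper bound follows from (7) with $j=K$. For the lower bound, let $x$ be uniform on $\{f_1,\dots,f_K\}$, so that $\mathbb E\Pi_l=\{1-(1-1/K)^l\}I$. Put

$$z=-m\log(1-1/K)\ge m/K,\qquad g(z)=\frac{z}{e^z-1},\qquad h(z)=z+g(z)=\frac{z}{1-e^{-z}}.$$

The function $g$ is convex and decreasing with $g(0)=1$, so $h$ is convex. Also, $zh'(z)/h(z)=1-g(z)$. By Lemma S1, $\theta_K$ can approach

$$\frac{1-e^{-z}}{1-e^{-z/p}}=p\,\frac{h(z/p)}{h(z)}\ge p+(1-p)\{1-g(z)\},$$

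where the inequality uses the tangent to $h$ at $z$. Finally, since $m/K<1$,

$$1-g(z)\ge1-g(m/K)\ge\{1-g(1)\}\frac mK>0.4\,\frac mK .\qquad∎$$
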